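# Minimax Rates for Kernel Quantile Discrepancies and the Role of Corners

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances built from one-dimensional projections are valued because their rates of estimation are expected not to depend on the dimension. The expected kernel quantile discrepancy, e-KQD$_p$, compares quantiles along random directions in a reproducing kernel Hilbert space. Naslidnyk (2026) conjectured that its empirical estimator converges at rate $N^{-1/2}$ for every $p>1$, provided the densities are bounded away from zero.

We settle this conjecture on closed manifolds, smooth domains and cubes, and determine the minimax rate. The answer depends on the dimension $d$ and on the largest number $j$ of boundary faces meeting at a point, which is $0$, $1$ and $d$ respectively. The rate is $N^{-1/2}$ for $p<2d/(d+j-2)$, gains a factor $(\log N)^{1/p}$ at that value, and is $N^{-(1+d/p)/(d+j)}$ above it. For the default choice $p=2$, the conjecture holds exactly when the domain has no corners. On a cube of dimension $d\ge3$, no estimator improves on $N^{-1/4-1/(2d)}$. If the densities are also bounded above, the threshold moves to $2(d+j)/(d+j-4)$, and from there on the conjecture fails even for the uniform distribution. The results include the classical sliced Wasserstein distance on spheres, balls and cubes.

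## 1 Introduction

A discrepancy between probability distributions is useful in statistics only to the extent that it can be estimated from samples. The estimation error limits both the differences a two-sample test can detect and the accuracy with which a simulator can be fitted. The maximum mean discrepancy (MMD) can be estimated from $N$ samples at rate $N^{-1/2}$ in any dimension (Gretton et al., 2012), and its competitors are held to the same standard.

Kernel quantile discrepancies (Naslidnyk et al., 2025; Naslidnyk, 2026, Chapter 6) are one such competitor. The expected version, e-KQD$_p$, draws a function $u$ from the unit sphere of a reproducing kernel Hilbert space (RKHS) and compares the quantiles of $u(X)$ and $u(Y)$ in $L^p$. Those works give the rate $N^{-1/2}$ for $p=1$, while their main experiments use $p=2$. Conjecture 1 of Naslidnyk (2026) predicts the same rate for every $p>1$ when both densities are bounded away from zero. We therefore ask: **for which $p$ can e-KQD$_p$ be estimated at the rate of the MMD, and what rate is possible otherwise?**

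### 1.1 Challenges and contributions

A gap in the support is a familiar obstruction to fast convergence of quantiles (Bobkov and Ledoux, 2019). We exclude it by working on connected compact domains. Two difficulties remain.

**Challenge 1: Projections have thin tails.** A lower bound on the density of $X$ is not inherited by $u(X)$, whose density can vanish at the extremes of $u$. It must be controlled uniformly in $u$, including directions with nearly degenerate critical points.

**Challenge 2: Averaging changes the rate.** A distribution may place substantial mass next to the maximiser of $u$, which slows convergence in that direction. The effect on e-KQD$_p$ depends on how many directions share nearly the same maximiser. A vertex of a cube maximises a positive fraction of all directions, whereas a point on a smooth boundary does not.

We address the first challenge by unfolding each corner into an open subset of $\mathbb R^{d+j}$, and the second by matching small-ball estimates for Gaussian directions. This gives the following results, summarised in Table 1.

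- Theorem 1 identifies the minimax rate for densities bounded below, including the logarithm at the critical exponent $p_*$. The empirical estimator attains it, and it is also the minimax separation rate for two-sample testing.
- Theorem 2 constructs, for each $p\ge p_*$, a single distribution at which the conjecture fails.
- Theorem 3 gives the exact rate of the empirical estimator when densities are also bounded above, with a second critical exponent $\bar p_*$.

| Domain | $j$ | $p_*$ | Minimax rate for $p>p_*$ | $\bar p_*$ | Bounded densities, $p>\bar p_*$ |
|---|---|---|---|---|---|
| Sphere, torus | $0$ | $\frac{2d}{d-2}$ | $N^{-1/p-1/d}$ | $\frac{2d}{d-4}$ | $N^{-1/p-2/d}$ |
| Ball, smooth domain | $1$ | $\frac{2d}{d-1}$ | $N^{-(1+d/p)/(d+1)}$ | $\frac{2(d+1)}{d-3}$ | $N^{-1/p-2/(d+1)}$ |
| Cube, simplex | $d$ | $\frac{d}{d-1}$ | $N^{-1/(2p)-1/(2d)}$ | $\frac{2d}{d-2}$ | $N^{-1/p-1/d}$ |

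*Table 1: Critical exponents and rates. An exponent with a non-positive denominator is read as $\infty$.*

### 1.2 Related work

**One dimension.** Bobkov and Ledoux (2019, Chapter 5) showed that the empirical $p$-Wasserstein distance converges at rate $N^{-1/2}$ in $p$-th mean exactly when $J_p=\int (F(1-F))^{p/2}f^{1-p}$ is finite. Here $F$ and $f$ are the distribution function and density. Naslidnyk (2026) proposed verifying this criterion for projections by Morse theory.

**Sliced distances.** Nadjahi et al. (2020) transferred one-dimensional bounds to sliced distances. The closest earlier work is that of Manole et al. (2022). They obtained the minimax rate $N^{-1/2}$ under a bound on a sliced version of $J_p$, and $N^{-1/(2p)}$ without it. Nietert et al. (2022) treated log-concave distributions, and Park and Slepčev (2025) related the sliced $J_2$ to isoperimetric constants. Tran and Schreuder (2025) studied testing, and Tran (2026) estimation of the $p$-th power of the distance. Wang et al. (2025) proved the rate $N^{-1/(2p)}$ for kernel max-sliced distances. To our knowledge, the minimax rates in Table 1 are new even for linear projections.

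**Geometry.** The different sizes of caps of polytopes and of smooth bodies are classical in the theory of random polytopes (Schneider, 1987). Our unfolding is the standard device of trading a monomial weight for extra dimensions (see Cabré and Ros-Oton, 2013). We combine it with the gradient inequality of Glaeser (1963). The minimax lower bounds use Le Cam's two-point method (Tsybakov, 2009).

## 2 Preliminaries: Quantile discrepancies and corners

Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathcal X$, with unit sphere $S_{\mathcal H}$. Write $u\#\mathbb P$ for the law of $u(X)$ when $X\sim\mathbb P$, and $\rho^\alpha_\mu=\inf\{s:\mu((-\infty,s])\ge\alpha\}$. For probability measures $\nu$ on $[0,1]$ and $\gamma$ on $S_{\mathcal H}$, set

$$
\tau_p^p(\mathbb P,\mathbb Q;u)=\int_0^1\big|\rho^\alpha_{u\#\mathbb P}-\rho^\alpha_{u\#\mathbb Q}\big|^p\,\nu(\mathrm d\alpha),
\qquad
D(\mathbb P,\mathbb Q;\gamma)=\Big(\int\tau_p^p(\mathbb P,\mathbb Q;u)\,\gamma(\mathrm du)\Big)^{1/p}.
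$$

Then $D(\mathbb P,\mathbb Q):=D(\mathbb P,\mathbb Q;\gamma)$ is e-KQD$_p$, and $\sup_{u\in S_{\mathcal H}}\tau_p$ is sup-KQD$_p$. Both satisfy the triangle inequality.

Let $\mathbb P_N$, $\mathbb Q_N$ and $\gamma_L$ be independent empirical measures. The empirical estimator is $\hat D_{N,L}=D(\mathbb P_N,\mathbb Q_N;\gamma_L)$, and we put $\hat D_{N,\infty}=D(\mathbb P_N,\mathbb Q_N)$. The conjecture states that, for all $\mathbb P,\mathbb Q$ with densities bounded away from zero,

$$
\mathbb E\big|\hat D_{N,L}-D(\mathbb P,\mathbb Q)\big|=\mathcal O(L^{-1/2}+N^{-1/2}).\tag{1}
$$

We work under three assumptions throughout.

**Assumption A1.** $\mathcal X$ is a compact connected $C^2$ manifold with corners in a Euclidean space, of dimension $d\ge2$. That is, each $x\in\mathcal X$ has an open neighbourhood in $\mathcal X$ that is the image of a relatively open subset of $[0,\infty)^i\times\mathbb R^{d-i}$ under a $C^2$ embedding $\phi$ with $\phi(0)=x$.

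We call $i$ the *depth* of $x$ and write $j$ for the largest depth. The domain *has corners* if $j\ge2$. Let $\mathbb U$ be the uniform distribution on $\mathcal X$. For $0<a<1<b$, let $\mathcal P_a$ consist of the distributions with a density at least $a$ with respect to $\mathbb U$. Let $\mathcal P_{a,b}$ consist of those whose density is also at most $b$.

**Assumption A2.** The measure $\nu$ has a density bounded above and away from zero. The measure $\gamma$ is the law of $f/\|f\|_{\mathcal H}$, where $f$ is a centred Gaussian element of $\mathcal H$ with injective covariance operator.

This covers the Gaussian e-KQD of Naslidnyk et al. (2025) whenever its reference measure has full support.

**Assumption A3.**

(a) Every function in $\mathcal H$ is $C^2$ in every chart, and no non-zero tangent vector annihilates all of $\mathcal H$.

(b) Some $f_0\in\mathcal H$ has a non-degenerate peak at a point $y_0$ of depth $j$. This means that $y_0$ is its only maximiser and that, in a chart centred at $y_0$, the first $j$ partial derivatives are negative and the Hessian in the other $d-j$ coordinates is negative definite.

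A3 holds whenever quadratic polynomials can be approximated in $C^2(\mathcal X)$ by elements of $\mathcal H$. Part (a)'s condition on tangent vectors is then immediate. For (b), take a point $y$ of depth $j$ and the function $v^\top(x-y)-R\|x-y\|^2$. Choose $v$ so that the first $j$ chart derivatives at $y$ equal $-1$ and the others vanish, and take $R$ large. The resulting peak persists under small $C^2$ perturbations, at a nearby point of depth $j$.

A3 therefore covers Matérn kernels of order greater than two and inhomogeneous polynomial kernels of degree at least two. It covers the Gaussian kernel, whose RKHS contains a fixed Gaussian function times any polynomial (Steinwart and Christmann, 2008, Section 4.4). It also holds, by inspection, for the linear kernel on a sphere, ball or cube. In that case identity covariance and uniform $\nu$ give the sliced Wasserstein distance.

Constants $c,C>0$, and those implicit in $\asymp$, may depend on $\mathcal X,k,\gamma,\nu,p,a,b$. Statements involving $N$ are for all sufficiently large $N$.

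## 3 Theoretical Guarantees

### 3.1 Densities bounded below

For $p>1$, define

$$
p_*=\frac{2d}{d+j-2},\qquad
r_N=\begin{cases}
N^{-1/2}&\text{if }p<p_*,\\
N^{-1/2}(\log N)^{1/p}&\text{if }p=p_*,\\
N^{-(1+d/p)/(d+j)}&\text{if }p>p_*.
\end{cases}
$$

**Theorem 1 (Minimax Rate for e-KQD).** *Suppose A1–A3 hold and $p>1$.*

*(i) If $j\in\{0,1,d\}$, or if $p>j$, then*

$$
\sup_{\mathbb P,\mathbb Q\in\mathcal P_a}\mathbb E\big|\hat D_{N,L}-D(\mathbb P,\mathbb Q)\big|\le C\big(r_N+L^{-1/\max(p,2)}\big).
$$

*For each fixed pair, the term in $L$ may be replaced by $C_{\mathbb P,\mathbb Q}L^{-1/2}$.*

*(ii) For every $j$, and every estimator $T$ based on the two samples,*

$$
\sup_{\mathbb P,\mathbb Q\in\mathcal P_a}\mathbb E\big|T-D(\mathbb P,\mathbb Q)\big|\ge c\,r_N .
$$

The proof is in Appendix A.4. The exponents can be read off from the hardest distribution, which is uniform apart from a tight cluster at $y_0$.

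With probability of order $w^{(d-j)/2}$, the value $u(y_0)$ is within $w$ of the maximum of $u$. The cap on which $u$ is within $w$ of its maximum has volume of order $w^{(d+j)/2}$. The sampled mass of the cluster fluctuates by $N^{-1/2}$, which displaces the quantiles in this cap by $N^{-1/2}w^{1-(d+j)/2}$. Scale $w$ thus contributes

$$
w^{(d-j)/2}\cdot w^{(d+j)/2}\cdot\big(N^{-1/2}w^{1-(d+j)/2}\big)^p=N^{-p/2}\,w^{d-p(d+j-2)/2}
$$

to $D^p$. Small scales dominate precisely when $p>p_*$.

**Corollary 1 (Two-Sample Testing).** *Under the conditions of Theorem 1(i), consider testing $\mathbb P=\mathbb Q$ against $D(\mathbb P,\mathbb Q)\ge\varepsilon$ over $\mathcal P_a$. A test with both error probabilities at most $1/4$ exists if $\varepsilon\ge Cr_N$, and does not exist if $\varepsilon\le cr_N$.*

The constant in (1) may depend on the distributions, so a minimax lower bound alone does not refute it. The next result, proved in Appendix A.5, does.

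**Theorem 2 (Range of Validity of the Conjecture).** *Suppose A1–A3 hold and $p\ge p_*$. For every positive sequence $\epsilon_N\to0$ there is a $\mathbb P\in\mathcal P_a$ such that, with $\mathbb Q=\mathbb P$,*

$$
\limsup_{N\to\infty}\frac{\mathbb E\hat D_{N,\infty}}{\epsilon_N r_N}=\infty .
$$

*Consequently, for $j\in\{0,1,d\}$, conjecture (1) holds on $\mathcal X$ if and only if $p<p_*$. For $p=2$ and arbitrary $j$, it holds if and only if $\mathcal X$ has no corners.*

**Averaging versus the supremum.** The proof of Theorem 1 also gives the lower bound $cN^{-1/(2p)-1/(d+j)}$ for estimating sup-KQD$_p$ over $\mathcal P_a$. On a ball of dimension $d\ge4$, e-KQD$_2$ can therefore be estimated at rate $N^{-1/2}$, while sup-KQD$_2$ cannot.

**Trimming does not help.** The lower bound uses only quantile levels near $1-m$, where the cluster mass $m\in(0,1-a)$ is arbitrary. It remains valid whenever the density of $\nu$ is bounded away from zero on some open subinterval of $(a,1)$.

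### 3.2 Densities bounded above and below

An upper bound on the density rules out tight clusters. This postpones the transition but does not remove it once $d+j>4$. Define

$$
\bar p_*=\frac{2(d+j)}{d+j-4},\qquad
\bar r_N=\begin{cases}
N^{-1/2}&\text{if }p<\bar p_*,\\
N^{-1/2}(\log N)^{1/p}&\text{if }p=\bar p_*,\\
N^{-1/p-2/(d+j)}&\text{if }p>\bar p_*.
\end{cases}
$$

**Theorem 3 (Exact Rate for Bounded Densities).** *Suppose A1–A3 hold, with any $j$ and $p>1$.*

*(i) The bounds of Theorem 1(i) hold on $\mathcal P_{a,b}$ with $\bar r_N$ in place of $r_N$.*

*(ii) For every $\mathbb P=\mathbb Q\in\mathcal P_{a,b}$, we have $\mathbb E\hat D_{N,\infty}\asymp\bar r_N$.*

*(iii) If $j=d$, every estimator has worst-case expected error at least $cN^{-1/p-1/d}$ on $\mathcal P_{a,b}$.*

The proof is in Appendix A.6. Since $\bar p_*>2$, the choice $p=2$ is safe for bounded densities on every domain satisfying A1. Since $\bar p_*\to2$ as $d\to\infty$, no larger $p$ is safe in all dimensions. For example, with the Gaussian kernel, $p=4$ and two uniform samples on $[0,1]^{20}$, the error has exact order $N^{-3/10}$.

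## 4 Conclusion

We determined how far the $N^{-1/2}$ guarantee for kernel quantile discrepancies extends beyond $p=1$. The limit is set by the dimension and the corners of the domain, and is the same for all the kernels considered. With enough directions, the empirical estimator is minimax optimal under the conjecture's density condition on closed manifolds, smooth domains and cubes.

Some cases remain open. For $2\le j<d$ and $p\le j$, we have only the lower bound on $\mathcal P_a$. On $\mathcal P_{a,b}$, another estimator might improve on $\bar r_N$ when $j<d$, or reduce the logarithm at $\bar p_*$. We have not treated directions constructed from the data, or tracked how the constants depend on $d$.

## Appendix A: Proofs of Theoretical Results

Put

$$
\kappa=\frac{d+j}{2}\ge1,\qquad \beta=\frac{d-j}{2},\qquad \delta=N^{-1/2},
$$

so that $\kappa+\beta=d$. For $s$ in the range $[u_{\min},u_{\max}]$ of $u$, let $w_u(s)=\min\{u_{\max}-s,\ s-u_{\min}\}$. Constant directions contribute nothing to $D$ and are ignored. By A2, $\tau_p$ is comparable to the Wasserstein distance $W_p$ between the projections.

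Sums over $w$ run over the dyadic numbers $1,\frac12,\frac14,\dots$. For fixed $w_1\in(0,1]$ and $C_1>0$, summing geometric series gives

$$
r_N^p\asymp\delta^p\sum_{\delta^{1/\kappa}\le w\le w_1}w^{p+d-\kappa p},
\qquad
\bar r_N^p\asymp\delta^p\sum_{(C_1/N)^{1/\kappa}\le w\le w_1}w^{p+\kappa-\kappa p/2}.\tag{2}
$$

The same holds for the corresponding integrals against $\mathrm dw/w$.

### A.1 The projection of the uniform distribution

Take a chart $\phi$ at a point of depth $i$, rescaled so that its domain contains $[0,4]^i\times[-2,2]^{d-i}$. With $\mathbb D$ the open unit disc in $\mathbb R^2$, define its *unfolding* by

$$
\Omega=\mathbb D^i\times(-1,1)^{d-i}\times(-1,1)^{j-i}\subset\mathbb R^{2\kappa},
\qquad
\Pi(\eta_1,\dots,\eta_i,z,z')=\phi(|\eta_1|^2,\dots,|\eta_i|^2,z).
$$

The set $\Omega$ is convex and contains the open unit ball. The map $\Pi$ is $C^2$ on $2\bar\Omega$, and $V=\Pi(\Omega)$ is open in $\mathcal X$. Since $\eta\mapsto|\eta|^2$ sends area on $\mathbb D$ to $\pi$ times length on $[0,1)$, every Borel set $E\subseteq\mathcal X$ satisfies

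$$
|\Omega\cap\Pi^{-1}(E)|\asymp\mathbb U(E\cap V).\tag{3}
$$

Fix finitely many unfoldings whose sets $V$ cover $\mathcal X$, one of them centred at $y_0$. Write $\tilde u=u\circ\Pi$. By A3(a) and the closed graph theorem, there is a $K\ge1$ bounding $\tilde u$, its gradient and its Hessian on each $2\bar\Omega$, for all $u\in S_{\mathcal H}$.

For $\eta\in\Omega$, the points $\eta\pm\nabla\tilde u(\eta)/K$ lie in $2\bar\Omega$. Taylor's formula at these two points gives Glaeser's inequality

$$
|\nabla\tilde u(\eta)|^2\le2K\,w_u(\tilde u(\eta)).\tag{4}
$$

**Lemma 1.** *Let $u\in S_{\mathcal H}$ and $v_u(s)=\min\{\mathbb U(u>s),\mathbb U(u\le s)\}$. With constants independent of $u$:*

*(a) $\mathbb U(u>u_{\max}-w)\ge cw^\kappa$ for $0<w\le2K$. Hence $v_u\ge cw_u^\kappa$.*

*(b) As measures on $(u_{\min},u_{\max})$,*

$$
(u\#\mathbb U)(\mathrm ds)\ge c\,v_u(s)^{1-1/\kappa}\,\mathrm ds\ge c'\,w_u(s)^{\kappa-1}\,\mathrm ds .
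$$

*Proof.* (a) The maximum is attained at $\Pi(\eta^*)$ for some unfolding and some $\eta^*\in\Omega$. By (4), $\nabla\tilde u(\eta^*)=0$, so $\tilde u(\eta)\ge u_{\max}-K|\eta-\eta^*|^2/2$. By convexity, the ball of radius $\sqrt{2w/K}$ about $\eta^*$ meets $\Omega$ in volume at least $cw^\kappa$. Now use (3). Applying the same bound to $-u$ gives the claim about $v_u$.

(b) Fix $s$, and write $E=\{u>s\}$ and $v=v_u(s)>0$. We first show that some set $V$ of the cover satisfies

$$
\min\{\mathbb U(V\cap E),\mathbb U(V\setminus E)\}\ge\epsilon v,\tag{5}
$$

with $\epsilon>0$ depending only on the cover. Choose $\epsilon$ smaller than the reciprocal of the number of sets, and smaller than half the measure of every non-empty intersection $V\cap V'$.

If (5) fails for all $V$, each $V$ is either *full*, meaning $\mathbb U(V\setminus E)<\epsilon v$, or *empty*, meaning $\mathbb U(V\cap E)<\epsilon v$. A full set cannot meet an empty one, by the choice of $\epsilon$. By connectedness, all the sets are of one kind. Summing over them gives $v<v$, a contradiction.

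We now use the relative isoperimetric inequality (Ambrosio et al., 2000, Chapter 3). For a bounded convex open $\Omega\subset\mathbb R^n$ and an open $A\subseteq\Omega$, it states that

$$
\operatorname{area}(\Omega\cap\partial A)\ge c_\Omega\min\{|A|,|\Omega\setminus A|\}^{1-1/n},
$$

where area is $(n-1)$-dimensional Hausdorff measure. With (3) and (5), this gives

$$
\sum_\Omega\operatorname{area}(\Omega\cap\{\tilde u=s\})\ge c\,v_u(s)^{1-1/(2\kappa)}.
$$

By (4) and part (a), $|\nabla\tilde u|\le Cv_u(\tilde u)^{1/(2\kappa)}$ on these level sets. For Borel $B\subset(u_{\min},u_{\max})$, the coarea formula therefore yields

$$
c\int_Bv_u(s)^{1-1/\kappa}\,\mathrm ds
\le\sum_\Omega\int_{\Omega\cap\{\tilde u\in B\}}v_u(\tilde u)^{-1/(2\kappa)}|\nabla\tilde u|\,\mathrm d\eta
\le C\,\mathbb U(u\in B).
$$

This is the first inequality. The second follows from (a) and $\kappa\ge1$. ∎

### A.2 Peaks of Gaussian directions

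The next two lemmas show that $w^\beta$ is the exact order of the largest probability with which a given point is within $w$ of being extremal.

**Lemma 2.** *For all $y\in\mathcal X$ and $w>0$, we have $\gamma\{u:w_u(u(y))\le w\}\le Cw^\beta$.*

*Proof.* We may assume that $j<d$ and that $w$ is small. Choose a set $V$ of the cover containing $y$. Let $G=G(f)\in\mathbb R^{d-j}$ collect the last $d-j$ chart derivatives of $f$ at $y$. These coordinates are unchanged by unfolding. By (4), the event in question implies $|G|\le\sqrt{2Kw}\,\|f\|_{\mathcal H}$.

By A2 and A3(a), $G$ is a non-degenerate Gaussian vector. Its covariance is continuous on the closed chart box, by dominated convergence, so the non-degeneracy is uniform in $y$. Gaussian regression gives

$$
f=f^\perp+AG,\qquad f^\perp\text{ independent of }G,\tag{6}
$$

where the linear map $A:\mathbb R^{d-j}\to\mathcal H$ and the moments of $\|f^\perp\|_{\mathcal H}$ are bounded uniformly in $y$.

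For small $w$, the event thus implies $|G|\le2\sqrt{2Kw}\,\|f^\perp\|_{\mathcal H}$. Conditioning on $f^\perp$ and using the bounded density of $G$ bounds its probability by $Cw^{(d-j)/2}$. ∎

**Lemma 3.** *There are a Borel set $S_0\subseteq S_{\mathcal H}$, containing $f_0/\|f_0\|_{\mathcal H}$, and a constant $C_0$ such that:*

*(a) $\mathbb U(u>u_{\max}-w)\le C_0w^\kappa$ for all $u\in S_0$ and $w>0$;*

*(b) $\gamma\{u\in S_0:u_{\max}-u(y_0)\le w\}\ge cw^\beta$ for $0<w\le1$.*

*Proof.* Use the unfolding centred at $y_0$. By A3(b), $\tilde f_0$ has zero gradient and negative definite Hessian at the origin. Hence there are $\lambda>0$, $0<\epsilon<\|f_0\|_{\mathcal H}/4$ and an open ball $B\subset\Omega$ centred at the origin such that, whenever $\|f-f_0\|_{\mathcal H}\le2\epsilon$,

$$
\nabla^2\tilde f\preceq-\lambda I\ \text{ on }B,\qquad f\le f(y_0)-\lambda\ \text{ outside }\Pi(B).
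$$

Note that $\Pi^{-1}(\Pi(B))=B$, because $\Pi(\eta)$ determines $|\eta|$.

Such an $f$ attains its maximum at $\Pi(\eta^*)$ with $\eta^*\in B$, and $\tilde f(\eta)\le f_{\max}-\lambda|\eta-\eta^*|^2/2$ on $B$. By (3), $\mathbb U(f>f_{\max}-w)\le Cw^\kappa$ for $w\le\lambda$, and hence for all $w$ after enlarging $C$.

The norms of these $f$ are bounded above and away from zero. Their normalisations therefore satisfy (a) with a common $C_0$. Let $S_0$ be the set of all directions satisfying (a), which is closed.

For (b), define $G$ as in Lemma 2, at $y_0$. Since $|\nabla\tilde f(0)|=|G(f)|$, strong concavity gives

$$
f_{\max}-f(y_0)\le|G(f)|^2/(2\lambda).
$$

In (6), $f^\perp=f-AG(f)$ is a continuous function of $f$ that fixes $f_0$. The Gaussian law has full support, so $\|f^\perp-f_0\|_{\mathcal H}\le\epsilon$ with positive probability.

Independently, for a fixed small $c_1>0$, the event $|G|\le c_1\sqrt w$ has probability at least $cw^\beta$. Together these events give $\|f-f_0\|_{\mathcal H}\le2\epsilon$ and $u_{\max}-u(y_0)\le w$. When $j=d$, the same argument applies with $G=0$. ∎

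### A.3 Auxiliary bounds

We start with a deterministic upper bound. Put $q=1+(p-1)/\kappa\le p$.

**Lemma 4.** *Let $\mu,\mu'$ be distributions on a compact interval $I$, with distribution functions $F,H$. Let $w(s)$ be the distance from $s$ to the endpoints of $I$, and $\Delta=|F-H|$. If $\mu(\mathrm ds)\ge c\,w(s)^{\kappa-1}\mathrm ds$, then*

$$
W_p^p(\mu,\mu')\le C\int_I\ \min_{q\le t\le p}\ \Delta(s)^t\,w(s)^{p-1-\kappa(t-1)}\,\mathrm ds .
$$

*Proof.* Let $I_\alpha$ be the open interval between $\rho^\alpha_\mu$ and $\rho^\alpha_{\mu'}$. Then

$$
|\rho^\alpha_\mu-\rho^\alpha_{\mu'}|^p=p\int_{I_\alpha}|s-\rho^\alpha_\mu|^{p-1}\,\mathrm ds .
$$

If $s\in I_\alpha$, then $\alpha$ lies between $F(s)$ and $H(s)$. For fixed $s$, these $\alpha$ therefore form a set of measure at most $\Delta(s)$. Moreover, the open interval between $s$ and $\rho^\alpha_\mu$ has $\mu$-mass at most $|F(s)-\alpha|\le\Delta(s)$.

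Let $\ell=|s-\rho^\alpha_\mu|$ be the length of that interval. On its middle third, $w\ge\ell/3$, and also $w\ge w(s)/3$ by concavity. Thus $\Delta(s)\ge c\,\ell\max\{\ell,w(s)\}^{\kappa-1}$. With $x=\Delta(s)/w(s)^\kappa$, this gives

$$
\ell\le Cw(s)\min\{x,x^{1/\kappa}\}\le Cw(s)\,x^{(t-1)/(p-1)}\qquad\text{for all }t\in[q,p].
$$

Substituting and integrating first over $\alpha$ proves the lemma. ∎

All the lower bounds come from the next lemma. Its constant may also depend on the bounds on $\mathbb P^0$ and on $c_2$.

**Lemma 5.** *Let $\mathbb P=\mathbb P^0+m\delta_{y_0}$ be a probability measure, where $m\ge0$ and $\mathbb P^0$ has a density bounded above and away from zero. Let $\mathbb P',\mathbb Q'$ be random distributions, let $u\in S_0$, and write $E_z=\{u>u_{\max}-z\}$.*

*Let $\mathcal W$ be a set of dyadic numbers. Suppose that each $w\in\mathcal W$ satisfies the following.*

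- *If $m>0$, then $u_{\max}-u(y_0)<w/2$.*
- *For some $0<\sigma_w\le w^\kappa$ and every $z\in[w/2,w]$, with probability at least $c_2>0$,*

$$
\mathbb Q'(E_z)\le\mathbb P(E_z)\le\mathbb P'(E_z)-\sigma_w .\tag{7}
$$

*Then $e_u(\alpha)=\mathbb E|\rho^\alpha_{u\#\mathbb P'}-\rho^\alpha_{u\#\mathbb Q'}|$ satisfies*

$$
\int_0^1e_u(\alpha)^p\,\mathrm d\alpha\ge c\sum_{w\in\mathcal W}\sigma_w^p\,w^{p+\kappa-\kappa p}.
$$

*Proof.* By Lemmas 1(a) and 3(a), there are constants with $c_3w^\kappa\le\mathbb P(E_z)-m\le C_3w^\kappa$ for $z\in[w/2,w]$. Put

$$
J_w=\{\alpha\in(0,1):c_3w^\kappa\le1-m-\alpha\le(C_3+1)w^\kappa\}.
$$

On the event (7), each $\alpha$ with $\mathbb P(E_z)<1-\alpha<\mathbb P(E_z)+\sigma_w$ lies in $J_w$ and satisfies

$$
\rho^\alpha_{u\#\mathbb Q'}\le u_{\max}-z<\rho^\alpha_{u\#\mathbb P'}.
$$

Integrating over $z$ and $\alpha$ and taking expectations gives $\int_{J_w}e_u\ge c_2\sigma_ww/2$. Since $|J_w|\le Cw^\kappa$, Hölder's inequality gives $\int_{J_w}e_u^p\ge c\,\sigma_w^pw^{p+\kappa-\kappa p}$. Each $\alpha$ lies in a bounded number of the sets $J_w$, so these bounds may be summed. ∎

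We pass from Lemma 5 to the discrepancy by Minkowski's integral inequality and A2:

$$
\big(\mathbb E D(\mathbb P',\mathbb Q')\big)^p\ge c\int_{S_0}\int_0^1e_u(\alpha)^p\,\mathrm d\alpha\,\gamma(\mathrm du).\tag{8}
$$

The last lemma separates the sampling of data from the sampling of directions.

**Lemma 6.** *If $\mathbb E D^p(\mathbb P_N,\mathbb P)$ and $\mathbb E D^p(\mathbb Q_N,\mathbb Q)$ are at most $r^p$, then*

$$
\mathbb E|\hat D_{N,L}-D(\mathbb P,\mathbb Q)|\le2r+\min\{CL^{-1/\max(p,2)},\ C_{\mathbb P,\mathbb Q}L^{-1/2}\}.
$$

*Proof.* The triangle and Jensen inequalities give $\mathbb E|\hat D_{N,L}-D(\mathbb P,\mathbb Q;\gamma_L)|\le2r$.

Next, $Z=D^p(\mathbb P,\mathbb Q;\gamma_L)$ is an average of $L$ independent variables in $[0,C]$ with mean $z=D^p(\mathbb P,\mathbb Q)$. If $z=0$, then $Z=0$ almost surely. Otherwise

$$
\mathbb E|Z^{1/p}-z^{1/p}|\le z^{1/p-1}\,\mathbb E|Z-z|\le CL^{-1/2}z^{1/p-1/2}.
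$$

This proves the bound for a fixed pair, and the uniform bound when $p\le2$ or $z\ge1/L$. In the remaining case, the left side is at most $2z^{1/p}\le2L^{-1/p}$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

**Upper bound.** By Lemma 6, it suffices to prove $\mathbb ED^p(\mathbb P_N,\mathbb P)\le Cr_N^p$ on $\mathcal P_a$. If $j\le1$ and $p<2$, then $p_*>2$, and the claim follows from the case $p=2$ by Jensen's inequality. We may therefore assume that either $j=d$, or $p\ge2$ and $p>j$.

By Lemma 1(b), Lemma 4 applies to $u\#\mathbb P$ and $u\#\mathbb P_N$, uniformly in $u$. Let $F$ be the distribution function of $u\#\mathbb P$, and put $h(s)=F(s)(1-F(s))$. Rosenthal's inequality for a binomial proportion states that

$$
\mathbb E\Delta(s)^t\le C\big((h(s)/N)^{t/2}+h(s)N^{1-t}\big)\le C\delta^th(s)\qquad(t\ge2).\tag{9}
$$

In particular, $\mathbb E\Delta(s)^t\le C\delta^t$ for each $t\ge1$.

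There are at most two levels $s$ with $w_u(s)=w$, and at each of them $h(s)\le\mathbb P\{y:w_u(u(y))\le w\}$. By Lemma 2 and Fubini's theorem, the $\gamma$-average of this bound is at most $Cw^\beta$. After averaging over the data and $u$, these two levels therefore contribute at most

$$
C\,\delta^t\,w^{p-1-\kappa(t-1)+\beta}=C\,\delta^t\,w^{p+d-\kappa t-1}
$$

to the integrand in Lemma 4. This is valid for $t\in[q,p]$ with $t\ge2$. If $j=d$, then $\beta=0$ and it is valid for every $t\in[q,p]$.

For $w\ge\delta^{1/\kappa}$, take $t=p$. By (2), the integral over this range is at most $Cr_N^p$.

For $w<\delta^{1/\kappa}$, take $t=q$ if $j=d$, and $t=\max(2,q)$ otherwise. We have

$$
p+d-\kappa q=\beta+1,\qquad p+d-2\kappa=p-j,
$$

so $p+d-\kappa t>0$ in both cases. The integral over this range is thus at most $C\delta^{(p+d)/\kappa}\le Cr_N^p$. This proves (i).

**Lower bound.** Fix $m\in(0,1-a)$, put $\theta=\frac12\delta\sqrt{m(1-m)}$, and define

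$$
\mathbb P^{(0)}=(1-m)\mathbb U+m\delta_{y_0},\qquad
\mathbb P^{(1)}=(1-m-\theta)\mathbb U+(m+\theta)\delta_{y_0}.
$$

Choose $w_1\le1$ with $C_0w_1^\kappa\le1/2$. If $u\in S_0$, $z\le w_1$ and $y_0\in E_z$, then

$$
\mathbb P^{(1)}(E_z)-\mathbb P^{(0)}(E_z)=\theta\,(1-\mathbb U(E_z))\ge\theta/2 .
$$

Apply Lemma 5 with $\mathbb P=\mathbb Q'=\mathbb P^{(0)}$, $\mathbb P'=\mathbb P^{(1)}$ and $\sigma_w=\theta/2$. Take for $\mathcal W$ the dyadic $w\in[\delta^{1/\kappa},w_1]$ with $u_{\max}-u(y_0)<w/2$. By (8), Lemma 3(b) and (2),

$$
D^p(\mathbb P^{(1)},\mathbb P^{(0)})\ge c\,\delta^p\sum_{\delta^{1/\kappa}\le w\le w_1}w^{\beta}\,w^{p+\kappa-\kappa p}\ge c\,r_N^p .\tag{10}
$$

We next remove the atom. Near $y_0$, every $u\in S_{\mathcal H}$ satisfies

$$
|u(x)-u(y_0)|\le C\|x-y_0\|.\tag{11}
$$

Moving mass within distance $\epsilon$ of $y_0$ therefore moves every projected quantile by at most $C\epsilon$. Replace $\delta_{y_0}$ in both measures by $\mathbb U$ conditioned on one sufficiently small ball about $y_0$. The resulting distributions lie in $\mathcal P_a$, and their discrepancy $D_1$ is still at least $cr_N$.

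Compare the pairs $(\mathbb P^{(0)},\mathbb P^{(0)})$ and $(\mathbb P^{(1)},\mathbb P^{(0)})$. In both, the first sample is generated by the same mechanism from Bernoulli labels, with parameter $m$ or $m+\theta$. The Kullback–Leibler divergence between the laws of the data is thus at most $N\theta^2/(m(1-m))=1/4$.

By Pinsker's inequality, their total variation distance is less than $1/2$. Every estimator therefore satisfies

$$
\mathbb E_0|T|+\mathbb E_1|T-D_1|\ge D_1/2,
$$

which proves (ii).

**Testing.** The same pair forces the two error probabilities of any test to sum to more than $1/2$. Conversely, reject when $\hat D_{N,\infty}\ge\varepsilon/2$. By (i) and Markov's inequality, both error probabilities are at most $1/4$ once $\varepsilon\ge Cr_N$. ∎

**The supremum.** For $u=f_0/\|f_0\|_{\mathcal H}$, we have $u_{\max}=u(y_0)$. Lemma 5 at a single scale $w\asymp\delta^{1/\kappa}$ gives $\tau_p(\mathbb P^{(1)},\mathbb P^{(0)};u)\ge c\,\delta^{1/p+1/\kappa}$. The same two-point argument yields the bound for sup-KQD$_p$ stated in Section 3.1.

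### A.5 Proof of Theorem 2

Write $\Phi_N(\mathbb P)=\mathbb E D(\mathbb P_N,\mathbb Q_N)$ when both samples are drawn from $\mathbb P$.

**Lemma 7.** *Let $\mathbb P$ be as in Lemma 5. Then $\Phi_N(\mathbb P)\ge c_{\mathbb P}\,r_N$ if $m>0$, and $\Phi_N(\mathbb P)\ge c_{\mathbb P}\,\bar r_N$ if $m=0$.*

*Proof.* Let $u,w,z$ be as in Lemma 5, and write $\pi=\mathbb P(E_z)$. For $w\le w_1$ with $w_1$ small, $\pi(1-\pi)\asymp m+w^\kappa$. Once $N\pi(1-\pi)$ exceeds an absolute constant, the Berry–Esseen theorem shows that each of the independent events

$$
\mathbb P_N(E_z)\ge\pi+\delta\sqrt{\pi(1-\pi)},\qquad \mathbb Q_N(E_z)\le\pi
$$

has probability at least $1/10$.

If $m>0$, then (7) holds with $\sigma_w=c\delta$ for $w\ge\delta^{1/\kappa}$. The computation (10) gives the first claim.

If $m=0$, then (7) holds with $\sigma_w=c\delta w^{\kappa/2}\le w^\kappa$ for $w^\kappa\ge C_1/N$, and there is no condition on $u(y_0)$. Since $\gamma(S_0)>0$, Lemma 5 and (8) give

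$$
\Phi_N(\mathbb P)^p\ge c\,\delta^p\sum_{(C_1/N)^{1/\kappa}\le w\le w_1}w^{p+\kappa-\kappa p/2}.
$$

The second claim follows from (2). ∎

*Proof of Theorem 2.* We choose nested balls $B_1\supset B_2\supset\cdots$ about $y_0$, and sample sizes $N_1<N_2<\cdots$, inductively. Given $B_1,\dots,B_{n-1}$, put

$$
\mathbb P^{[n]}=a\mathbb U+(1-a)\Big(\sum_{i=1}^{n-1}2^{-i}\,\mathbb U(\cdot\mid B_i)+2^{1-n}\delta_{y_0}\Big).
$$

By Lemma 7, there is an $N_n>N_{n-1}$ with $\Phi_{N_n}(\mathbb P^{[n]})\ge2n\,\epsilon_{N_n}r_{N_n}$. By (11) and a coupling of the samples, we can choose $B_n$ so small that any redistribution of the atom within $B_n$ changes $\Phi_{N_n}$ by at most $n\,\epsilon_{N_n}r_{N_n}$.

The distribution

$$
\mathbb P=a\mathbb U+(1-a)\sum_{i\ge1}2^{-i}\,\mathbb U(\cdot\mid B_i)\in\mathcal P_a
$$

is such a redistribution for every $n$. Hence $\Phi_{N_n}(\mathbb P)\ge n\,\epsilon_{N_n}r_{N_n}$, as required.

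If (1) held with $\mathbb Q=\mathbb P$, letting $L\to\infty$ would give $\Phi_N(\mathbb P)=\mathcal O(N^{-1/2})$, by the law of large numbers and dominated convergence. For $p\ge p_*$, this contradicts the construction with $\epsilon_N=N^{-1/2}/r_N\to0$.

The positive statements follow from Theorem 1(i), together with the fact that $p_*>2$ exactly when $j\le1$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Let $\mathbb P\in\mathcal P_{a,b}$, and let $F$ be the distribution function of $\mu=u\#\mathbb P$. Since $v_u\ge\min(F,1-F)/b$, Lemma 1(b) gives

$$
F'\ge c\min(F,1-F)^{1-1/\kappa}\quad\text{almost everywhere on }(u_{\min},u_{\max}).
$$

Let $\mu^*$ have density $\frac\kappa2(1-|s|)^{\kappa-1}$ on $[-1,1]$, and let $\psi$ be its quantile function. Then $\psi'(\alpha)\asymp\min(\alpha,1-\alpha)^{1/\kappa-1}$. The non-decreasing function $\psi\circ F$ therefore has derivative at least $c$ almost everywhere on $(u_{\min},u_{\max})$. Integrating over the open interval between two quantiles gives

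$$
|\rho^{\alpha'}_\mu-\rho^\alpha_\mu|\le C\,|\psi(\alpha')-\psi(\alpha)|.
$$

Generating samples from $\mu$ and $\mu^*$ with the same uniform variables, we obtain $\mathbb EW_p^p(\mu_N,\mu)\le C\,\mathbb EW_p^p(\mu^*_N,\mu^*)$, uniformly in $u$.

Apply Lemma 4 to $\mu^*$. At distance $w$ from the endpoints, $h(s)\le w^\kappa$. By the first inequality in (9), and Jensen's inequality for $t<2$,

$$
\mathbb E\Delta(s)^t\le C\big(\max\{w^\kappa,1/N\}/N\big)^{t/2}\qquad(t\ge1).
$$

Take $t=p$ for $w\ge N^{-1/\kappa}$ and $t=q$ otherwise. Then, by (2),

$$
\mathbb ED^p(\mathbb P_N,\mathbb P)\le C\delta^p\int_{N^{-1/\kappa}}^1w^{p+\kappa-\kappa p/2}\,\frac{\mathrm dw}{w}+CN^{-1-p/\kappa}\le C\,\bar r_N^p .
$$

Lemma 6 gives (i), and Lemma 7 supplies the matching lower bound in (ii).

**Minimax lower bound.** Let $j=d$, so that $\kappa=d$ and $\beta=0$. Put $\epsilon=1/(4N)$. Take a ball $B$ about $y_0$, with radius of order $\epsilon^{1/d}$, such that $\mathbb U(B)\ge\epsilon/(b-1)$. Then

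$$
\mathbb P'=(1-\epsilon)\mathbb U+\epsilon\,\mathbb U(\cdot\mid B)\in\mathcal P_{a,b}.
$$

By (11), there is a dyadic $w\asymp\epsilon^{1/d}$ with $w^d\ge\epsilon$ and $|u-u(y_0)|\le w/8$ on $B$ for all $u\in S_{\mathcal H}$. By Lemma 3(b), the directions $u\in S_0$ with $u_{\max}-u(y_0)\le w/8$ have probability at least $c$. For these directions $B\subseteq E_{w/2}$, so (7) holds with $\mathbb P=\mathbb Q'=\mathbb U$ and $\sigma_w=\epsilon/2$.

Lemma 5 and (8) give

$$
D^p(\mathbb P',\mathbb U)\ge c\,\epsilon^pw^{p+d-dp}\ge c\,N^{-1-p/d}.
$$

The laws of $N$ samples from $\mathbb P'$ and from $\mathbb U$ are within total variation distance $N\epsilon=1/4$. The two-point argument of Appendix A.4 proves (iii). ∎
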